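# The Quadratic Cost of Learning a Hyperparametric Diffusion Model in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask how many cascading failures must be observed before a hyperparametric diffusion model of a power grid can be learned *in polynomial time*. Existing guarantees concern a global maximizer of a non-concave likelihood. We show that the answer is governed by the number $V$ of lines that fail in the same step. With unlimited computation, $\tilde O(d/\varepsilon^2)$ cascades suffice to learn a $d$-dimensional model to total variation error $\varepsilon$, whatever the value of $V$. We give a polynomial-time learner that uses $\tilde O(d^2(V^2/\varepsilon+V/\varepsilon^2))$ cascades, provided that no failure is nearly certain and the contagion odds are known up to a constant factor. We then prove that the exponent of $V$ is optimal: under the sparse learning parity with noise assumption, no polynomial-time learner achieves $V^{2-\delta}$, even if it may output an arbitrary simulator. For learners that output a hyperparameter, $\mathrm{NP}\ne\mathrm{RP}$ already rules out $V^{1-\delta}$.

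**Keywords:** independent cascades, hyperparametric model, sample complexity, computational-statistical gaps.

## 1 Introduction

Diffusion models, first developed for social networks, are now used to describe how outages spread among the lines of a power grid. An outage can affect distant lines, so the diffusion graph is complete, and estimating each edge separately takes a great deal of data.

Xiang et al. [1] address this difficulty with the *hyperparametric* Independent Cascade (IC) model of Kalimeris et al. [2]. Every contagion probability is a logistic function of known features and one shared vector $\theta\in\mathbb R^d$. They bound the sample complexity of maximum likelihood estimation by a quantity proportional to $V^2d$, up to logarithms, where $V$ is the largest number of simultaneously active lines.

However, a trace does not say which active line caused a failure, and this makes the likelihood non-concave. The bound of [1] concerns its global maximizer, while the accompanying algorithm is a local search. It is therefore unclear whether an efficient algorithm can obtain the saving in data that motivates the model.

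In this paper, we determine how much of that saving survives. Our starting point is that, given the past, the lines of one generation fail independently. Each generation is thus a randomized experiment on the next one. The probabilities used in this experiment are unknown, and their estimation errors must be kept from compounding along the cascade.

Our contributions are the following:

- We give a polynomial-time, one-pass learner whose sample complexity is quadratic in $V$, polynomial in a regularity parameter $\kappa$, and polylogarithmic in the grid size. Cascades may have any depth, and no distributional or eigenvalue condition is placed on the features.
- We show that, unless $\mathrm{NP}=\mathrm{RP}$, efficient proper learners must pay polynomially in both $V$ and $\kappa$. Neither factor is statistically necessary.
- We show that the factor $V^2$ is optimal among all efficient learners, assuming that random sparse noisy parities are hard.

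## 2 Related Work

*Efficient learning of cascades* has mostly relied on concavity. Netrapalli and Sanghavi [3] and Narasimhan et al. [4] fit one parameter per edge of an IC model [5], so they do not generalize to lines that never fail in the data. Wen et al. [6] use features but observe which edge caused each activation. Yang and Truong [7] use node-level observations with $p_{uv}=1-e^{-\theta^{\mathsf T}x_{uv}}$, whose likelihood is concave. For the logistic model, the closest results are the statistical bounds of [1, 2]. The bound of [1] is agnostic and measures excess log-likelihood per independent one-step sample. We assume a correctly specified model and predict whole cascades, so our $V^2$ and theirs are different statements.

*Learning from aggregated responses* is closely related, since one diffusion step is a multiple-instance problem [8] and resembles a convolutional layer. Brutzkus and Globerson [9] prove hardness for such layers from set splitting, which is also the source problem in Theorem 4.3. Goel et al. [10] learn them under symmetric inputs, using monotonicity in place of convexity.

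*Our algorithm* combines that idea, which comes from GLM-tron [11], with the online Newton step [12], as Foster and Rakhlin [13] do for generalized linear models. Multiplying an outcome residual by a centered exposure is the device of Robins et al. [14]. Our decoys resemble the dummy points of Baddeley et al. [15]. The new element is the control of errors across arbitrarily many generations.

*Computational sample lower bounds* from random constraint satisfaction were proved for sparse halfspaces by Daniely et al. [16]. Decomposing a planted distribution into parities follows Feldman et al. [17]. Making errors in an exposure and an outcome cancel is familiar from semiparametric lower bounds [18]. We realize such a cancellation inside a correctly specified IC model.

## 3 Diffusion Model

### 3.1 Hyperparametric IC Model

**Influence probability:** The grid has a set $\mathcal V$ of $n$ lines. Each ordered pair $u\neq v$ has a known feature vector $x_{uv}\in[-1,1]^d$. For $\theta$ in a known polytope $\mathcal H\subseteq[-B,B]^d$, with $B\ge1$, define

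$$p_{uv}=\frac1{1+e^{-\theta^{\mathsf T}x_{uv}}},\qquad w_{uv}=-\log(1-p_{uv}),\qquad h_v(A)=\sum_{u\in A}w_{uv},$$

where $w_{vv}=0$. The *odds* of the edge are $e^{\theta^{\mathsf T}x_{uv}}$. As in [1], $\lambda>0$ is such that $p_{uv}\in[\lambda,1-\lambda]$ throughout $\mathcal H$.

**Cascades:** The generation $A_0$ is one seed line, drawn from an arbitrary distribution $\mathcal D$. Let $U_t=\mathcal V\setminus(A_0\cup\dots\cup A_t)$. Each $v\in U_t$ joins $A_{t+1}$ independently with probability $1-e^{-h_v(A_t)}$. Independent initial outages with known probabilities can be represented by an auxiliary seed line. We write $\mathbb P_\theta$ for the law of $(A_0,A_1,\dots)$. The data are $K$ independent cascades from $\mathbb P_{\theta^*}$, for an unknown $\theta^*\in\mathcal H$.

### 3.2 Parameters of a Grid

**Width:** Given an accuracy $\varepsilon\in(0,1)$, an instance has *width* $V\in[1,n]$ if, with probability at least $1-\varepsilon/4$, no generation contains more than $V$ lines.

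**Regularity:** An instance is *$\kappa$-regular*, for $\kappa\ge2$, if for all $\theta,\theta'\in\mathcal H$ and $u\ne v$:

- **(R1)** $h_v(\mathcal V)\le\log\kappa$;
- **(R2)** $|(\theta-\theta')^{\mathsf T}x_{uv}|\le\log\kappa$.

By (R1), a healthy line survives any step with probability at least $1/\kappa$. Supercritical cascades are allowed. By (R2), the odds of each edge are known up to a factor $\kappa$, for example from a fit to an earlier grid configuration. Different edges may still have very different probabilities. Condition (R2) is a real restriction, since the range $[\lambda,1-\lambda]$ alone guarantees only the factor $\lambda^{-2}$.

## 4 Learnability

In this section, we state matching upper and lower bounds on the dependence on $V$. All proofs are in the appendix. We suppress the negligible errors caused by finite-precision arithmetic.

**Definition 4.1 (Efficient Learner).** A learner receives the features, $\mathcal H,\mathcal D,V,\kappa,\varepsilon$, and $K$ cascades. It outputs a *simulator*, that is, a randomized circuit mapping a seed to a cascade. It *succeeds* if, with probability at least $2/3$, the simulator seeded from $\mathcal D$ is within total variation (TV) distance $\varepsilon$ of $\mathbb P_{\theta^*}$. It is *proper* if it outputs some $\hat\theta\in\mathcal H$ and simulates $\mathbb P_{\hat\theta}$. It is *efficient* if its running time is polynomial in the input size, $\kappa$, and $1/\varepsilon$.

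Success implies that the distribution of cascade sizes and the failure probability of every line are predicted within $\varepsilon$.

Without efficiency, a standard argument applies. Coupling the edges gives $\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta'})\le n^2d\|\theta-\theta'\|_\infty$. Among $M$ candidate laws, the minimum distance estimate has expected error at most three times the best error plus $O(\sqrt{\log M/K})$ [19]. Applied to a net of $\mathcal H$, it succeeds with

$$K=O\big(d\,\varepsilon^{-2}\log(2Bdn/\varepsilon)\big),$$

regardless of $V$ and $\kappa$. Efficient learners behave differently.

**Theorem 4.2 (Sample Complexity).** *Algorithm 1 is an efficient proper learner. It succeeds on every $\kappa$-regular instance of width $V$ with*

$$K=O\left(\kappa^{39}d^2\Big(\frac{V^2}{\varepsilon}+\frac V{\varepsilon^2}\Big)\log^3\frac{\kappa Bdn}{\varepsilon}\right).$$

We have not optimized the exponent of $\kappa$.

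For the lower bounds, fix any constants $a\ge1$ and $\delta\in(0,1)$, and collect the remaining parameters in $R=dB\log(n/\lambda)/\varepsilon$.

**Theorem 4.3 (Worst-Case Hardness).** *Unless $\mathrm{NP}=\mathrm{RP}$, no efficient proper learner succeeds*

1. *with $V^{1-\delta}R^a$ cascades on all $25$-regular instances, or*
2. *with $\kappa^{1-\delta}R^a$ cascades on all instances of width $2$.*

In particular, without a regularity condition, no bound polynomial in $V$ and $R$ is attainable by an efficient proper learner.

The sharp exponent requires an average-case assumption. For $s\in\{\pm1\}^N$, an *$r$-equation with bias $\rho$* is a pair $(I,y)$, where $I$ is uniform in $[N]^r$, $y\in\{\pm1\}$, and $\mathbb E[y\mid I]=\rho\,s_{I_1}\cdots s_{I_r}$.

**Assumption 4.4 (Sparse LPN).** There is a constant $\rho\in(0,1)$ such that, for every $c$, some $r\ge3$ has the following property. For uniform $s$, no randomized polynomial-time algorithm distinguishes $N^c$ independent $r$-equations with bias $\rho$ from equations with bias $0$, with advantage $1/4$ for all large $N$.

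This is a weak form of the assumption originating with Feige [20] and Alekhnovich [21], whose conjectured threshold is about $N^{r/2}$ equations. See [22] for the evidence. Easy instances exist on specially constructed expanders [23], but we use only random indices.

The reduction needs a small network that computes a parity while concealing its inputs. For $\xi\in\{\pm1\}^k$ and $T\subseteq[k]$, let $\chi_T(\xi)=\prod_{i\in T}\xi_i$.

**Lemma 4.5 (Hiding).** *Fix an odd $k$ and $\rho\in(0,1)$. For large $m$, there is a layered network with $O(m)$ lines, seeded at a root, whose odds have the form $c$ or $c\,e^{\langle j,\xi\rangle/k}$, with $c\in[m^{-3},m]$ and $j\in\{\pm1\}^k$. Write its cascade law as*

$$P_\xi(X)=\bar P(X)\Big(1+\sum_{T\ne\emptyset}\phi_T(X)\chi_T(\xi)\Big),$$

*where $\bar P$ is the average over $\xi$. Then:*

1. *For every $\xi$, an efficiently recognizable set of typical cascades, independent of $\xi$, has probability $1-O(m^{-2})$. On this set, $|\phi_T|=O(\log^2m/m)$ for $|T|<k/2$, and $|\phi_T|\le(\rho/2)^k$ for $|T|>k/2$.*
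2. *A designated target line survives with probability $a_0-a_1\chi_{[k]}(\xi)+o(1)$, for constants $a_0,a_1>0$.*
3. *The odds into any line sum to at most $3$, even for $\xi\in[-1,1]^k$.*

**Theorem 4.6 (Optimality).** *Under Assumption 4.4, no efficient learner, proper or not, succeeds with $V^{2-\delta}R^a$ cascades on all $25$-regular instances.*

## 5 Overall Solution

Crediting every active line with every subsequent failure over-counts, as noted in [1]. We correct for this with *decoys*: lines that could have failed in a generation but did not. Each decoy receives a negative weight, chosen so that the spurious credit cancels when the current model is accurate.

Fix a current estimate $\theta$ and a positive definite matrix $Q$, and write $\|x\|_Q^2=x^{\mathsf T}Qx$. For disjoint sets $S,W$, define

$$M(S,W)=\sum_{v\in W}\frac1{h_v(S)}\sum_{u\in S}w_{uv}^2\,x_{uv}x_{uv}^{\mathsf T}.$$

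For $t\ge1$ and $u\in U_{t-1}$, the uncertainty about the failure probability of $u$ is measured by

$$\psi_t(u)=\Big(\sum_{u'\in A_{t-1}}\frac{w_{u'u}}{h_u(A_{t-1})}\|x_{u'u}\|_{Q^{-1}}\Big)^2,\qquad \psi_t(S)=\sum_{u\in S}\psi_t(u).$$

We set $\psi_0=0$, and all expressions with an empty source set are zero. The parameters are

$$\ell=\Big\lceil8\log\frac{4n(n+2)}\varepsilon\Big\rceil,\qquad L=\kappa^3\ell,\qquad J=2d\log(1+4B^2dKn^2\log\kappa),$$

$$\beta=4000L\kappa^{15}J,\qquad \tau=\frac1{256\,\kappa^{20}\beta V^2}.$$

---

**Algorithm 1: Newton learning with decoys**

**Input:** features, $\mathcal H,V,\kappa,\varepsilon$, and $K$ cascades. **Output:** $\hat\theta\in\mathcal H$.

Choose any $\theta_1\in\mathcal H$ and set $Q_1=I/(4B^2d)$. For $i=1,\dots,K$, process the $i$-th cascade with $(\theta,Q)=(\theta_i,Q_i)$. Perform steps 1–3 for $t=0,\dots,n-1$, and then step 4.

1. Set $S_0=A_0$. For $t\ge1$, put each $u\in U_t$ in the decoy set $A_t'$ independently with probability $\omega_u/L$, where $\omega_u=e^{h_u(A_{t-1})}-1$, and set $S_t=A_t\cup A_t'$. Let $c_u=1$ on $A_t$ and $c_u=-L$ on $A_t'$.
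2. Set $W_t=U_t\setminus S_t$, $D_t=M(S_t,W_t)$, $\gamma_t=\operatorname{tr}(Q^{-1}D_t)$, and $G_t=\sum_{v\in W_t}r_vZ_v$, where
$$r_v=1-\mathbf 1\{v\notin A_{t+1}\}\,e^{h_v(A_t)},\qquad Z_v=\sum_{u\in S_t}\frac{c_uw_{uv}}{h_v(S_t)}x_{uv}.$$
3. Call $t$ *admissible* if $|S_t|\le2V$ and $\psi_t(S_t)\le2V\tau$. If it is, let $\alpha_t$ be the largest number in $[0,1]$ with $\sum_{s\le t}\alpha_s\gamma_s\le\tau$. Otherwise let $\alpha_t=0$.
4. Set $D=\sum_t\alpha_tD_t$, $G=\sum_t\alpha_tG_t$, and $Q_{i+1}=Q+D$. Let $\theta_{i+1}$ be the projection of $\theta+8\kappa^5Q_{i+1}^{-1}G$ onto $\mathcal H$ in the $Q_{i+1}$-norm.

Return $\theta_i$ for a uniformly random $i\in[K]$.

---

Each cascade costs polynomially many arithmetic operations and one convex quadratic program.

The analysis rests on two facts about a single cascade, with $\theta$ and $Q$ fixed. Let $\Delta=\theta^*-\theta$, and define the *gain*

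$$g=\operatorname{tr}(Q^{-1}D)=\min\Big\{\tau,\sum_{t\text{ admissible}}\gamma_t\Big\}.$$

First, the update points toward $\theta^*$ on average.

**Lemma 5.1 (Drift).** *If $\|\Delta\|_Q^2\le\beta$, then*

$$\mathbb E\langle G,\Delta\rangle\ge\frac{\mathbb E\|\Delta\|_D^2}{8\kappa^5},\qquad \mathbb E\|G\|_{Q^{-1}}^2\le6L\kappa^5\,\mathbb Eg+12L\kappa^6V\tau\,\mathbb E\|\Delta\|_D^2.$$

Second, a small expected gain certifies the whole cascade law, although the algorithm discards some steps.

**Lemma 5.2 (Prediction Error).** *If $\|\Delta\|_Q^2\le\beta$, then*

$$\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta^*})\le\sqrt{2\kappa^4\beta V\,\mathbb Eg}+\frac{8\kappa\,\mathbb Eg}\tau+\frac\varepsilon2.$$

The total gain over all cascades is at most $J$, and Theorem 4.2 follows from this bound and the two lemmas.

## 6 Conclusion

Simultaneous outages do not increase the worst-case number of cascades needed to learn the hyperparametric IC model with unlimited computation. For efficient learners on regular instances, a factor $V^2$ suffices, and its exponent is optimal under sparse LPN.

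These results are theoretical, and the constants in Algorithm 1 are too large for direct use. Our lower bound in $\kappa$ exploits only (R1), so it remains open whether the dependence on the odds range in (R2) can be made logarithmic. The optimal dependence on $d$ and the misspecified case are also open.

## A Proofs

In Sections A.1 and A.2, a star denotes evaluation at $\theta^*$, and an unmarked norm is $\|\cdot\|_{Q^{-1}}$. Let $z_{uv}=\Delta^{\mathsf T}x_{uv}$, so that $|z_{uv}|\le\sqrt\beta\,\|x_{uv}\|$.

For $0\le h\le\log\kappa$, we have

$$h/\kappa\le1-e^{-h}\le h\le e^h-1\le\kappa h.\tag{1}$$

As a function of $\theta^{\mathsf T}x_{uv}$, the weight $w_{uv}$ has derivative $p_{uv}\in[w_{uv}/\kappa,w_{uv}]$. By (R2) and the mean value theorem,

$$w^*_{uv}/w_{uv}\in[\kappa^{-1},\kappa],\qquad w^*_{uv}-w_{uv}=\zeta_{uv}w_{uv}z_{uv}\quad\text{with }\zeta_{uv}\in[\kappa^{-2},\kappa].\tag{2}$$

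Let $m_t=\operatorname{tr}(Q^{-1}M(A_t,U_t))$. For $t\ge1$, abbreviate $h_u=h_u(A_{t-1})$. Then (2) and Cauchy–Schwarz give, respectively,

$$(h_u^*-h_u)^2\le\kappa^2\beta\,h_u^2\,\psi_t(u),\qquad\sum_{u\in U_{t-1}}h_u\psi_t(u)\le|A_{t-1}|\,m_{t-1}.\tag{3}$$

### A.1 Proof of Lemma 5.1

Let $\mathcal F_t$ be generated by $(A_s,S_s)_{s\le t}$. Let $\mathcal G_t$ be generated by $\mathcal F_{t-1}$ and $S_t$, with $\mathcal G_0=\mathcal F_0$. Thus $\mathcal G_t$ reveals $S_t$ but not which of its members are decoys. Since $W_t=U_{t-1}\setminus S_t$ for $t\ge1$, the quantities $W_t,D_t,\gamma_t,\alpha_t$ are $\mathcal G_t$-measurable.

Fix an admissible step with $S_t\ne\emptyset$. Sums below range over $u\in S_t$ and $v\in W_t$, and $H_v=h_v(S_t)$.

**Residuals.** Given $\mathcal F_t$, the $r_v$ are independent. Their means are $\bar r_v=1-e^{h_v(A_t)-h_v^*(A_t)}$, and their variances are at most $\kappa^2h_v^*(A_t)\le\kappa^3H_v$. Also $|\bar r_v|\le\kappa|h_v^*(A_t)-h_v(A_t)|$. By (2), Cauchy–Schwarz, and $|A_t|\le2V$,

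$$\sum_v\bar r_v^2/H_v\le2V\kappa^4\|\Delta\|_{D_t}^2.\tag{4}$$

**Decoy weights.** Let $t\ge1$ and $\varrho_u=\omega_u/\omega_u^*$. By (1) and (2), $\varrho_u\in[\kappa^{-2},\kappa^2]$. Given $\mathcal G_t$, the indicators $a_u=\mathbf 1\{u\in A_t\}$ are independent with means $L/(L+\varrho_u)$. Since $c_u=(L+1)a_u-L$, we have, conditionally on $\mathcal G_t$,

$$\operatorname{Cov}(c_u,a_u)=\frac{(L+1)L\varrho_u}{(L+\varrho_u)^2}\ge\frac1{4\kappa^2},\qquad\operatorname{Var}(c_u)\le2L\kappa^2.$$

The mean $\bar c_u=L(1-\varrho_u)/(L+\varrho_u)$ satisfies

$$|\bar c_u|\le|\omega_u^*-\omega_u|/\omega_u^*\le\kappa^2|h_u^*-h_u|/h_u.$$

By (3) and admissibility,

$$\sum_u\bar c_u^2\le2\kappa^6\beta V\tau=\frac1{128\kappa^{14}V}.\tag{5}$$

**First moment.** Still conditioning on $\mathcal G_t$,

$$\mathbb E\langle G_t,\Delta\rangle=\sum_{u,v}\frac{w_{uv}z_{uv}}{H_v}\operatorname{Cov}(c_u,\bar r_v)+\sum_v\frac{\mathbb E\bar r_v}{H_v}\sum_u\bar c_uw_{uv}z_{uv}.$$

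Switching $a_u$ from $0$ to $1$ changes $\bar r_v$ by $w_{uv}^*-w_{uv}$ times a factor in $[\kappa^{-1},\kappa]$, by (R1). By independence, $\operatorname{Cov}(c_u,\bar r_v)$ equals $\operatorname{Cov}(c_u,a_u)$ times the expected change. With (2), this gives

$$z_{uv}\operatorname{Cov}(c_u,\bar r_v)\ge\frac{w_{uv}z_{uv}^2}{4\kappa^5}.$$

The first sum is therefore at least $\|\Delta\|_{D_t}^2/(4\kappa^5)$. By Cauchy–Schwarz, Jensen's inequality, (4), and (5), the second sum has absolute value at most

$$\Big(\sum_v\frac{(\mathbb E\bar r_v)^2}{H_v}\Big)^{1/2}\Big(\sum_u\bar c_u^2\Big)^{1/2}\|\Delta\|_{D_t}\le\frac{\|\Delta\|_{D_t}^2}{8\kappa^5}.$$

For $t=0$ with seed $u$, the conditional mean is $\sum_v\bar r_vz_{uv}\ge\kappa^{-3}\|\Delta\|^2_{D_0}$. Multiplying by $\alpha_t$ and summing over $t$ proves the first claim.

**Second moment.** Let $Y_t=\sum_vH_v\|Z_v\|^2$. Independence of the $c_u$, together with (5), gives

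$$\mathbb E[Y_t\mid\mathcal G_t]\le(2L\kappa^2+1)\gamma_t\le3L\kappa^2\gamma_t.$$

This also holds for $t=0$, where $Y_0=\gamma_0$.

Split $G_t=G_t'+G_t''$ with $G_t''=\sum_v\bar r_vZ_v$. The vectors $\alpha_tG_t'$ are martingale differences, and $\mathbb E[\|G_t'\|^2\mid\mathcal F_t]\le\kappa^3Y_t$. Hence

$$\mathbb E\Big\|\sum_t\alpha_tG_t'\Big\|^2\le3L\kappa^5\,\mathbb Eg.$$

By (4), $\|G_t''\|^2\le2V\kappa^4\|\Delta\|_{D_t}^2Y_t$. Steps with $\gamma_t=0$ contribute nothing, and $\sum_t\alpha_t\gamma_t\le\tau$. Hence, by Cauchy–Schwarz,

$$\mathbb E\Big\|\sum_t\alpha_tG_t''\Big\|^2\le\tau\,\mathbb E\sum_{t:\gamma_t>0}\frac{\alpha_t\|G_t''\|^2}{\gamma_t}\le6L\kappa^6V\tau\,\mathbb E\|\Delta\|_D^2.$$

Twice the sum of these two bounds gives the second claim. ∎

### A.2 Proof of Lemma 5.2

**Comparing decoys with real failures.** Fix $t\ge1$ and $A_0,\dots,A_{t-1}$. Let $\tilde A$ contain each $u\in U_{t-1}$ independently with probability $\omega_u/L$. Consider the following nonnegative additive set functions $f$: cardinality, $\psi_t$, and $h_v$ for each line $v$. There are $n+2$ of them.

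Let $s_f$ be the least number with $\Pr(f(\tilde A)\le s_f)\ge7/8$. Call step $t$ *thin* if $f(A_t)<s_f$ for some $f$.

By (1) and (2), $1-e^{-h_u^*}\ge\omega_u/\kappa^3=\ell\,\omega_u/L$. Thus $A_t$ stochastically dominates the union of $\ell$ independent copies of $\tilde A$, and $\Pr(f(A_t)<s_f)\le(7/8)^\ell$. The probability that some step is thin is at most $n(n+2)(7/8)^\ell\le\varepsilon/4$.

**A lower bound on the gain.** Let $T$ be the first step that is thin, has $|A_t|>V$, or has $\psi_t(A_t)>V\tau$. Set $T=\infty$ if there is none, and let $\mu=\sum_{t<T}m_t$.

Condition on the entire real cascade, so that $A_t'$ is distributed as $\tilde A\setminus A_t$. For $t<T$ and $v\in U_t$, let $E_{t,v}$ be the event that $v\notin A_t'$ and that $f(A_t')\le f(A_t)$ for $f=|\cdot|,\psi_t,h_v$. Each of these four requirements fails with probability at most $1/8$, so $\Pr(E_{t,v})\ge1/2$. For $t=0$, there are no decoys and the event is certain.

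On $E_{t,v}$, step $t$ is admissible, $v\in W_t$, and $h_v(S_t)\le2h_v(A_t)$. The contribution of $v$ to $\gamma_t$ is then at least half its contribution $m_{t,v}$ to $m_t$. Therefore $g\ge\min\{\tau,Y\}$, where

$$Y=\frac12\sum_{t<T}\sum_{v\in U_t}m_{t,v}\mathbf 1_{E_{t,v}}.$$

Here $0\le Y\le\mu$, and $Y$ has conditional mean at least $\mu/4$. For $\mu>0$, concavity gives $\min\{\tau,Y\}\ge(Y/\mu)\min\{\tau,\mu\}$. Consequently,

$$\mathbb E\min\{\tau,\mu\}\le4\,\mathbb Eg.$$

**Stopping the cascade.** Let $T'$ be the minimum of $T$ and the first $t$ with $m_0+\dots+m_t>\tau$. This is a stopping time of the real cascade. By the last inequality,

$$\mathbb E\sum_{t<T'}m_t\le4\,\mathbb Eg,\qquad\Pr(T'<T)\le4\,\mathbb Eg/\tau.\tag{6}$$

On $\{t<T'\}$, equations (1)–(3) give $\mathbb E[\psi_{t+1}(A_{t+1})\mid A_0,\dots,A_t]\le\kappa Vm_t$. By Markov's inequality and (6), the probability of stopping at a step with $\psi_t(A_t)>V\tau$ is at most $4\kappa\,\mathbb Eg/\tau$. Including thin steps and overly wide steps,

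$$\Pr(T'<\infty)\le8\kappa\,\mathbb Eg/\tau+\varepsilon/2.\tag{7}$$

**Comparing the laws.** The Kullback–Leibler (KL) divergence of $\mathrm{Ber}(1-e^{-h^*})$ from $\mathrm{Ber}(1-e^{-h})$ is at most their $\chi^2$-divergence, which by (1) is at most $\kappa^2(h^*-h)^2/h$. By (3), the transition out of a step $t<T'$ has KL divergence at most $\kappa^4\beta Vm_t$.

The chain rule and (6) bound the KL divergence between the two cascade laws stopped at $T'$ by $4\kappa^4\beta V\,\mathbb Eg$. By Pinsker's inequality, the stopped cascades can be coupled to disagree with probability at most $\sqrt{2\kappa^4\beta V\,\mathbb Eg}$. If they agree and $T'=\infty$, the full cascades agree. Adding (7) proves the lemma. ∎

### A.3 Proof of Theorem 4.2

Let $g_i$ be the gain in round $i$. Since $g_i\le1$,

$$\det Q_{i+1}/\det Q_i\ge1+g_i\ge e^{g_i/2}.$$

In every round, $\operatorname{tr}D\le d\sum_{t,v}h_v(S_t)\le dn^2\log\kappa$. Bounding the determinant by the trace gives $\sum_{i\le K}g_i\le J$.

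Let $\Phi_i=\|\theta^*-\theta_i\|^2_{Q_i}$, so that $\Phi_1\le1$. Projection onto $\mathcal H$ does not increase the distance to $\theta^*$, and $Q_{i+1}\succeq Q_i$. Hence

$$\Phi_{i+1}\le\Phi_i+\|\Delta\|_D^2-16\kappa^5\langle G,\Delta\rangle+64\kappa^{10}\|G\|^2_{Q_i^{-1}}.$$

Write $\mathbb E_i$ for expectation given the earlier rounds. Our parameters satisfy $768L\kappa^{16}V\tau\le1$. Whenever $\Phi_i\le\beta$, Lemma 5.1 therefore gives

$$\mathbb E_i\Phi_{i+1}\le\Phi_i+384L\kappa^{15}\,\mathbb E_ig_i.$$

It follows that $\Phi_i+384L\kappa^{15}\big(J-\sum_{j<i}g_j\big)$, stopped when $\Phi_i$ first exceeds $\beta$, is a nonnegative supermartingale. By the maximal inequality,

$$\Pr(\exists i:\Phi_i>\beta)\le(1+384L\kappa^{15}J)/\beta\le1/10.$$

For the random output index $i$, Markov's inequality gives $\mathbb E_ig_i\le10J/K$ with probability at least $9/10$. With probability at least $4/5$, Lemma 5.2 thus bounds the error by

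$$\sqrt{\frac{20\kappa^4\beta VJ}K}+\frac{80\kappa J}{K\tau}+\frac\varepsilon2.$$

This is at most $\varepsilon$ once $K\ge10^5\kappa^{21}\beta J\,(V^2/\varepsilon+V/\varepsilon^2)$. Since $\beta J=4000\kappa^{18}\ell J^2$, the stated value of $K$ suffices. ∎

### A.4 Proof of Theorem 4.3

**Common construction.** Both reductions use a grid made of disjoint layered *blocks*, each with a root and a target. The seed is a uniformly random root. Let $m=N^b$ for a constant integer $b$, and set

$$B=4\log(nm),\qquad\mathcal H=[-1,1]^N\times\{B\},\qquad\theta^*=(s,B),\quad s\in\{\pm1\}^N.$$

We identify $\theta$ with its first $N$ coordinates. Block edges have odds $c\,e^{\langle y,\theta\rangle}$ with $\|y\|_1\le1$ and $c\in[m^{-3},m]$. They are realized by the features $(y,(\log c)/B)$. Thus (R2) holds with factor $e^2$, and both $B$ and $\log(n/\lambda)$ are $O(\log N)$ when $n$ is polynomial in $N$.

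All other pairs have feature $(0,-1)$. For every $\theta$, the probability that any such edge transmits in a cascade is at most $n^{-2}m^{-4}$. We use at most $m^2$ training cascades, so these edges can be ignored.

We write $H^2(P,P')=\|\sqrt P-\sqrt{P'}\|_2^2$ and use $\mathrm{TV}(P^{\otimes K},P'^{\otimes K})\le\sqrt{KH^2(P,P')}$. The learner is always cut off at its polynomial time bound.

**The source problem.** Given triples in $[N]$, it is NP-complete to decide whether some $s\in\{\pm1\}^N$ is non-constant on every triple [24]. Take the vector $y=e_i/3$ for each $i$, and $y=(e_i+e_j+e_l)/3$ for each triple. There are $M=O(N^3)$ such vectors.

A solution $s$ satisfies $|\langle y,s\rangle|=1/3$ for every $y$. Conversely, suppose that every $|\langle y,\theta\rangle|$ is within $1/30$ of $1/3$. Then $|\theta_i|\ge0.9$ for all $i$, and every triple has sum at most $1.1$ in absolute value. The signs of $\theta$ therefore form a solution.

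We create one block per vector $y$, and write $z=\langle y,\theta\rangle\in[-1,1]$.

**Part 1.** The root has odds $1$ to each line in two groups of $m$ lines. These lines have odds $e^z/m$ and $e^{-z}/m$, respectively, to the target. The instance has width $2m$, and it is $25$-regular because $2\cosh1<\log25$. If fractions $F_+,F_-$ of the groups fail, the target survives with probability

$$f(z)+O\big(|F_+-\tfrac12|+|F_--\tfrac12|+1/m\big),\qquad f(z)=e^{-\cosh z}.$$

**Part 2.** The root has odds $m$ to each of two lines, which have odds $e^z$ and $e^{-z}$ to the target. The width is $2$, and $\kappa=O(m)$. With probability $1-O(1/m)$ both lines fail, and the target then survives with probability $f(z)=1/(2+2\cosh z)$.

**The reduction.** In either part, define $\mathbb Q$ by generating the seed and the middle layer correctly, and letting the target survive independently with probability $f(1/3)$. This law can be sampled without knowing $s$.

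If $s$ is a solution, then $H^2(\mathbb P_{\theta^*},\mathbb Q)=O(1/m)$. In part 1, this follows by bounding $H^2$ by $\chi^2$ and using $\operatorname{Var}F_\pm=1/(4m)$. In part 2, it follows from $H^2\le2\,\mathrm{TV}$.

Take $\varepsilon=c_0/M$ for a small constant $c_0$. For large enough $b$, the learner uses $K=o(m)$ cascades. It therefore still succeeds with probability $2/3-o(1)$ when given samples from $\mathbb Q$.

On success, its output satisfies $|f(\langle y,\hat\theta\rangle)-f(1/3)|\le c_0+o(1)$ for every $y$. In both parts, $f$ is continuous, even, and strictly decreasing in $|z|$. For small $c_0$, the signs of $\hat\theta$ thus form a solution, which we can verify. This gives $\mathrm{NP}=\mathrm{RP}$. ∎

### A.5 Proof of Lemma 4.5

**Choice of coefficients.** Let $\sigma=\chi_{[k]}(\xi)$ and $b_j(\xi)=e^{\langle j,\xi\rangle/k}$ for $j\in\{\pm1\}^k$. The matrix $(b_j(\xi))_{j,\xi}$ is a tensor power of an invertible $2\times2$ matrix, so the $b_j$ form a basis for functions on the cube. Moreover, $\sum_jb_j$ is a positive constant. Every function plus a large enough constant is therefore a positive combination of the $b_j$.

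For a small constant $\eta>0$, we can thus write

$$1+\eta\sigma=\sum_jf_j,\qquad f_j=c_jb_j,\quad c_j>0.$$

Averaging over $\xi$ gives $\sum_jc_j\le1$. Set $q_0=1-e^{-1/2}$, and define $a_0,a_1>0$ by $e^{-q_0(1+\eta\sigma)}=a_0-a_1\sigma$.

Split $f_j=f_j^{\mathrm{lo}}+f_j^{\mathrm{hi}}$ into its Fourier terms of degree below and above $k/2$. Define

$$\nu_j=C+f_j^{\mathrm{hi}}-\frac{a_0}{a_1}\,\sigma f_j^{\mathrm{lo}},$$

where $C$ is large enough that $2q_0\nu_j=\sum_ic_{ij}b_i$ with all $c_{ij}>0$.

Let $\mathcal L$ be the span of the constants and the characters of degree above $k/2$. Multiplication by $\sigma$ exchanges low and high degrees. Hence

$$\nu_j\in\mathcal L,\qquad(a_0-a_1\sigma)(\nu_j-f_j)=C(a_0-a_1\sigma)-\frac{a_0^2-a_1^2}{a_1}\,\sigma f_j^{\mathrm{lo}}\in\mathcal L.\tag{8}$$

**The network.** Every group below has $m$ lines. Layer 1 has one baseline group and a group for each $i\in\{\pm1\}^k$. Layer 2 has a group for each $j\in\{\pm1\}^k$. Layer 3 is the target.

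| From | To | Odds |
|---|---|---|
| root | each line of layer 1 | $1$ |
| each baseline line | each line of layer 2 | $1/m$ |
| each line of group $i$, layer 1 | each line of group $j$, layer 2 | $c_{ij}b_i(\xi)/m^2$ |
| each line of group $j$, layer 2 | target | $f_j(\xi)/m$ |

For $\xi\in[-1,1]^k$, the odds into a line of layer 1, 2, or 3 sum to at most $1$, $1+O(1/m)$, or $e$, respectively. This proves claim 3.

**Typical cascades.** Let $N_0$ be the number of failed baseline lines, and let $q=1-(1+1/m)^{-N_0}$. Write the failed fraction of group $j$ in layer 2 as $q+g_j$.

Call a cascade *typical* if every failed fraction in layer 1 is within $\log m/\sqrt m$ of $1/2$, and every $|g_j|\le\log m/\sqrt m$. Given layer 1, the lines of group $j$ fail independently with a probability $q_j=q+O(1/m)$. By Hoeffding's inequality, atypical cascades have probability $e^{-\Omega(\log^2m)}$ for every $\xi$.

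**Expanding the law.** Fix a typical cascade. Below, $\approx$ denotes equality up to $O(\log^2m/m)$, uniformly over typical cascades and $\xi$. We have $q=q_0+O(\log m/\sqrt m)$ and

$$q_j-q=(1-q)\,q_0\nu_j/m+O(m^{-3/2}\log m).$$

Compare layer 2 with the reference law in which each line fails with probability $q$. The log-likelihood ratio of group $j$ is

$$m(q+g_j)\log\frac{q_j}q+m(1-q-g_j)\log\frac{1-q_j}{1-q}\approx\frac{mg_j(q_j-q)}{q(1-q)}\approx g_j\nu_j.$$

The likelihood ratio of layer 2 is therefore $\approx1+\sum_jg_j\nu_j$. Given layer 2, the target survives with probability

$$\prod_j(1+f_j/m)^{-m(q+g_j)}\approx e^{-q(1+\eta\sigma)}\Big(1-\sum_jg_jf_j\Big).$$

This is $a_0-a_1\sigma+o(1)$, which proves claim 2.

Neither the law of layer 1 nor the reference law depends on $\xi$. Up to a factor independent of $\xi$, the probability $P_\xi(X)$ thus equals $F_0(\xi)$ if the target survives and $F_1(\xi)$ if it fails, where

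$$F_0\approx e^{-q(1+\eta\sigma)}+\sum_jg_j(a_0-a_1\sigma)(\nu_j-f_j),\qquad F_1\approx1+\sum_jg_j\nu_j-F_0.$$

The function $e^{-q(1+\eta\sigma)}$ is affine in $\sigma$. By (8), both $F_0$ and $F_1$ are within $O(\log^2m/m)$ of functions in $\mathcal L$. Their averages over $\xi$ are $a_0+o(1)$ and $1-a_0+o(1)$, which exceed $1/4$ for small $\eta$.

Dividing by these averages gives $|\phi_T|=O(\log^2m/m)$ for $0<|T|<k/2$. Finally, $F_0=a_0-a_1\sigma+o(1)$ and $F_1=1-F_0+o(1)$, so $|\phi_T|\le4a_1+o(1)$ for all $T\ne\emptyset$. Since $a_1=O(\eta)$, a small enough $\eta$ proves claim 1. ∎

### A.6 Proof of Theorem 4.6

Suppose such a learner exists. Set $b=\lceil2a/\delta\rceil$ and $m=N^b$. Let $r$ be given by Assumption 4.4 for $c=2b+2$, and let $k=2r^2+1$.

Use the common construction of Section A.4. For each $I\in[N]^k$, include one block from Lemma 4.5 with $\xi=(\theta_{I_1},\dots,\theta_{I_k})$. The features do not depend on $s$. The instance is $25$-regular and has width $O(m)$. With $\varepsilon=a_1/2$, we have $R=O(N\log^2N)$, so the learner uses

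$$K=o(m^2/\log^4m)$$

cascades. We construct a distinguisher, and analyze it first in the planted case with $s_1=1$.

**Changing the arity.** Keeping only the $r$-equations whose last index is $1$, and dropping that index, yields $(r-1)$-equations. Every integer $t\in(k/2,k]$ is a sum of terms equal to $r$ or $r-1$. By concatenating index tuples and multiplying labels, we obtain fresh $t$-equations with a known bias $\rho_t\ge\rho^k$. Each costs $O(N)$ original equations in expectation.

**Generating cascades.** Repeat the following trial until $K$ trials have been accepted.

1. Draw $X\sim\bar P$. Choose $T$ uniformly among the $2^{k-1}$ subsets of $[k]$ with $|T|>k/2$.
2. Take a fresh $|T|$-equation with label $y$. Place its indices in the positions $T$ of a tuple $I$, and fill the other positions uniformly at random.
3. Accept $X$ as a cascade in block $I$ with probability
$$\frac12\Big(1+\mathbf 1\{X\text{ typical}\}\,\frac{2^{k-1}\phi_T(X)}{\rho_{|T|}}\,y\Big).$$

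By Lemma 4.5, this probability lies in $[1/4,3/4]$. It is efficiently computable, because $P_\xi(X)$ is an explicit product and $k$ is constant.

The accepted pairs are independent, with law proportional to

$$\tilde P(I,X)=N^{-k}\bar P(X)\Big(1+\mathbf 1\{X\text{ typical}\}\sum_{|T|>k/2}\phi_T(X)\chi_T(s_I)\Big).$$

The last factor lies in $[1/2,3/2]$. On typical cascades, $\mathbb P_{\theta^*}/\tilde P=1+O(\log^2m/m)$. Both measures give mass $O(m^{-2})$ to atypical cascades. Therefore

$$\big\|\sqrt{\tilde P}-\sqrt{\mathbb P_{\theta^*}}\big\|_2^2=O(\log^4m/m^2).$$

Normalizing $\sqrt{\tilde P}$ to unit length at most doubles its distance from the unit vector $\sqrt{\mathbb P_{\theta^*}}$. The $K$ accepted cascades are thus within TV distance $o(1)$ of genuine training data. Run on them, the learner succeeds with probability at least $2/3-o(1)$.

**The test.** Take $N$ fresh $k$-equations $(I,y)$. For each, run the learned simulator from the root of block $I$, and let $Z$ indicate that the target of that block survives. Report "planted" if the average of $y(Z-a_0)$ is below $-\rho^ka_1/6$.

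If the learner succeeded, claim 2 of Lemma 4.5 gives

$$\mathbb E[y(Z-a_0)]\le\rho_k\big(-a_1+\varepsilon+o(1)\big)\le-\rho^ka_1/3.$$

Since $\Pr(s_1=1)=1/2$, Hoeffding's inequality shows that the test reports "planted" with probability at least $1/3-o(1)$ in the planted case. With bias $0$, the fresh labels are independent of $Z$, and it does so with probability $o(1)$.

The procedure uses $O(N(K+N))=O(N^{2b+1})$ original equations in expectation. It therefore exceeds the budget $N^c$ with probability $o(1)$, in which case we abort. It runs in polynomial time and has advantage above $1/4$ for large $N$, contradicting Assumption 4.4. ∎
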